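# What Skew Gaussian Processes can represent: log-concave likelihoods and sharp bounds on the latent dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skew Gaussian processes (SkewGPs) give closed-form posteriors for normal and affine probit likelihoods, at a cost governed by their latent dimension $s$. In this paper, we determine how far this closed form extends and how large $s$ must be. We prove that a likelihood is conjugate up to an arbitrarily small error exactly when it is log-concave. For $p\ge2$, the worst-case squared Hellinger error of a Unified Skew-Normal approximation to a log-concave density on $\mathbb R^p$ is $s^{-2/(p-1)}$, up to logarithmic factors. For $n$ observations that each involve $k\ge2$ function values, the worst-case latent dimension is $n^{k/2+O(1)}$. The lower bounds follow from a structure theorem: wherever its logarithm has small curvature, a Unified Skew-Normal density is close to a tilted mixture of indicators of polyhedra with $s$ facets, with an error that does not depend on $s$. This allows us to show that (i) marginals of polytopes are exponentially less expressive than projections of polytopes; (ii) the growth of $s$ under conjugate updating cannot in general be avoided, even approximately.

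## 1 Introduction

A Gaussian Process (GP) prior yields a closed-form posterior when the observations are Gaussian. Benavoli, Azzimonti and Piga (2020b) showed that the larger class of Skew Gaussian Processes (SkewGPs) also yields one for classification, preference learning, ordinal regression and mixtures of these tasks. Each probit factor adds one unit to the *latent dimension* $s$, and inference requires sampling an $s$-dimensional truncated normal vector. Those authors end by asking how to exploit the flexibility of SkewGPs and how to reduce their cost.

Both questions lead to the same problem: *which posteriors can a SkewGP represent, and with what latent dimension?*

Consider, for example, a posterior that is uniform on a Euclidean ball in $\mathbb R^p$. The obvious approximation replaces the ball by a polytope and uses one latent variable per facet. For error $\varepsilon$, this takes about $\varepsilon^{-(p-1)/2}$ latent variables. There are two reasons to hope for much less. First, the latent variables can be correlated, which provides about $s^2/2$ free parameters. Second, the marginals of a SkewGP are projections of normal distributions restricted to polyhedra with $s$ facets, and such a polyhedron can project onto an $\varepsilon$-approximate ball with only $s=O(p\log(1/\varepsilon))$ (Ben-Tal and Nemirovski, 2001).

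We show that the obvious approximation is nevertheless essentially optimal. The same holds for the uniform distribution on any convex body. Table 1 summarises the results.

| Target | Accuracy | Sufficient $s$ | Necessary $s$ |
|---|---|---|---|
| Log-concave density on $\mathbb R^p$, $p\ge2$ | squared Hellinger $\varepsilon$ | $\varepsilon^{-(p-1)/2}$ | $\varepsilon^{-(p-1)/2}$ |
| Posterior for $n$ log-concave observations, each of $k\ge2$ values | total variation $1/3$ | $n^{k/2+1}$ | $n^{(k-1)/2}$ |
| Posterior for $m$ probit observations | total variation $1/3$ | $m$ | $m^{1-o(1)}$ |

*Table 1: Worst-case latent dimension, up to logarithmic factors and constants depending on $p$ or $k$. The entry $m$ is due to Benavoli et al. (2020b).*

### 1.1 Log-concave likelihood models

Let $X$ be a set of $p$ inputs and let $z=f(X)$ be the vector of function values. We consider likelihoods

$$L(z)=\prod_{i=1}^n L_i(A_iz),\tag{1}$$

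where each $L_i$ is log-concave and each matrix $A_i$ has at most $k$ rows.

**Scalar:** The case $k=1$ includes logistic classification, Bradley–Terry preferences, Poisson counts and quantile regression.

**Vector:** Softmax classification with $k$ classes and Plackett–Luce rankings of $k$ items involve $k$ function values per observation.

**Bounded noise:** If a $k$-dimensional output is measured with an error uniform on a convex body, then $L_i$ is proportional to the indicator of a convex body.

**State-of-the-art:** Durante (2019) proved that the Unified Skew-Normal (SUN) family of Arellano-Valle and Azzalini (2006) is conjugate with the probit likelihood. Benavoli et al. (2020a,b) developed the nonparametric version. Anceschi et al. (2023) survey further models whose likelihood is a product of normal densities and distribution functions. Log-concavity of the SUN family is discussed by Arellano-Valle and Azzalini (2022). We know of no earlier lower bound on the latent dimension of an approximation.

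Our upper bounds use envelopes of tangent planes, as in Gilks and Wild (1992), chosen by a multiscale version of the argument of Dudley (1974). The dominant role of the boundary is familiar from log-concave density estimation (Kim and Samworth, 2016).

For polytopes with $s$ facets, the optimal volume error for the ball has order $s^{-2/(p-1)}$ (Ludwig, Schütt and Werner, 2006; Kur, 2020). Those results involve no hidden variables. Removing the hidden variables is a stability problem for the inequality of Prékopa (1973). The stability estimates of Figalli, Maggi and Pratelli (2009) and Eldan and Klartag (2014) deteriorate with the dimension. Here that dimension is $s$ itself, so we need a dimension-free statement of a different kind.

Section 2 collects the background. Section 3 proves conjugacy for log-concave likelihoods. Section 4 contains the main results, namely the structure theorem and the sharp rate. Section 5 applies them to regression and to compression, and Section 6 concludes.

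## 2 Background on SkewGPs and log-concave distributions

### 2.1 Unified Skew-Normal distribution

Let $\mathcal O=[0,\infty)^s$. A SUN distribution with latent dimension $s$ is the law of $z$ given $u\in\mathcal O$, where $(z,u)\in\mathbb R^{p+s}$ is a nondegenerate normal vector. Equivalently, its density is

$$q(z)=\int_{\mathcal O}e^{-\psi(z,u)}\,du,\tag{2}$$

where $\psi$ is a strictly convex quadratic polynomial. We denote the set of these densities by $\mathcal S_{p,s}$. They are log-concave, by Prékopa's theorem, and have Gaussian tails.

### 2.2 Closure properties

By (2), surjective affine maps and conditioning on coordinates preserve the SUN family and its latent dimension. Also $\mathcal S_{p,s}\subseteq\mathcal S_{p,s+1}$.

A process $f$ is $\mathrm{SkewGP}_s$ if its finite-dimensional marginals are SUN with a common $s$-dimensional latent vector. The case $s=0$ is a GP. Let $\phi_m(\cdot;R)$ and $\Phi_m(\cdot;\Sigma)$ denote centred $m$-variate normal densities and distribution functions. Benavoli et al. (2020b, Theorems 1–3) prove that a $\mathrm{SkewGP}_s$ prior and the likelihood

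$$\phi_{m_r}(Y-Cf(X);R)\,\Phi_{m_a}(Z+Wf(X);\Sigma)\tag{3}$$

give a $\mathrm{SkewGP}_{s+m_a}$ posterior with explicit parameters. The second factor is the *affine probit likelihood*.

### 2.3 Notation and standard facts

We write $d_{TV}$ for total variation distance and $d_H^2(\pi,q)=1-\int\sqrt{\pi q}$ for squared Hellinger distance, so that $d_H^2\le d_{TV}$. The volume of $K$ is $|K|$, and $U_K$ is the uniform density on $K$. The class $\mathcal P_{p,s}$ consists of the solution sets in $\mathbb R^p$ of at most $s$ linear inequalities, including the empty set. Constants $c,C>0$ are absolute unless they carry a subscript $k$ or $p$.

A distribution is *isotropic* if it has mean zero and identity covariance. A body $K$ is isotropic if $U_K$ is. We use the following facts (Kannan, Lovász and Simonovits, 1995; Lovász and Vempala, 2007; Kim and Samworth, 2016).

- **(F1)** If $e^{-V}$ is an isotropic log-concave density on $\mathbb R^k$, then $V(z)\ge|z|/C_k-C_k$ everywhere, and $V(z)\le C_k$ for $|z|\le1/9$.
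- **(F2)** A real log-concave variable with standard deviation $\sigma$ has density at most $1/\sigma$. It exceeds its mean with probability at least $1/e$.
- **(F3)** An isotropic convex body in $\mathbb R^p$ lies in the centred ball of radius $p+1$.

## 3 Conjugacy with log-concave likelihoods

This section shows that the covariance matrix $\Sigma$ in (3) makes the affine probit likelihood universal. Proofs of all results are given in the Appendix.

### 3.1 Piecewise log-affine likelihood

**Lemma 1.** *Let $\ell_1,\dots,\ell_m$ be affine functions on $\mathbb R^p$, and let $\pi\ge0$ be bounded by a multiple of a normal density. Then $\pi e^{-\max_j\ell_j}$ is an $L^1$ limit of positive multiples of functions $\pi(z)\Phi_m(Z+Wz;\Sigma)$ with $\Sigma=\mathbf 1\mathbf 1^T+\sigma^2I_m$ and $\sigma>0$.*

Each affine piece therefore costs one latent variable. The next lemma counts the pieces needed.

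**Lemma 2.** *Let $\pi=e^{-V}$ be a probability density on $\mathbb R^k$, with $V$ finite and convex. Let $r\in\{1,2\}$, $0<\varepsilon\le1/3$ and $a=\max\{k/(2r),(k-1)/2\}$. There are at most $C_k\varepsilon^{-a}\log^{C_k}(1/\varepsilon)$ supporting affine functions $\ell_j$ of $V$ such that $g=e^{-\max_j\ell_j}\ge\pi$ satisfies*

$$\int(g^{1/r}-\pi^{1/r})^r\le\varepsilon .$$

### 3.2 General log-concave likelihood

**Theorem 1.** *Assume a $\mathrm{SkewGP}_s$ prior and a likelihood $L(f(X))$ with positive and finite marginal likelihood.*

*(a) The posterior is a total variation limit of posteriors obtained from this prior and likelihoods of the form (3) if and only if $L$ agrees almost everywhere with a log-concave function.*

*(b) If $L$ has the form (1) and $0<\varepsilon\le1/3$, there is an affine probit likelihood with*

$$m_a\le C_k\,n\,(n/\varepsilon)^{k/2}\log^{C_k}(n/\varepsilon)$$

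*whose $\mathrm{SkewGP}_{s+m_a}$ posterior is within total variation distance $\varepsilon$ of the true posterior process.*

The bound does not depend on the kernel, the inputs or the observed values. No smoothness of the $L_i$ is required.

**Example: counts.** For a Poisson count $y$ with log-rate $t$, the negative log-likelihood is $e^t-yt$, up to a constant. Its tangent at $t_j$ is $\ell_j(t)=e^{t_j}(1+t-t_j)-yt$. The construction replaces this observation by

$$\Phi_m\big((-R-\ell_j(t)/R)_{j\le m};\ \mathbf 1\mathbf 1^T+\sigma^2I_m\big),$$

with $R$ large and $\sigma$ small. One count thus acts as $m$ strongly correlated binary observations.

## 4 Lower bounds on the latent dimension

The construction above uses only a very simple latent covariance. We now show that, in the worst case, no choice of the SUN parameters does substantially better. Throughout, $s\ge1$.

### 4.1 Local structure of a SUN density

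**Theorem 2.** *Let $F(z)=\int_{\mathcal O}e^{-\psi(z,u)}du$, where $\psi$ is a convex quadratic polynomial that is strictly convex in $u$. Fix $z_0\in\mathbb R^p$. Let $\ell$ be the tangent plane and $H$ the Hessian of $V=-\log F$ at $z_0$. There is a random polyhedron $Q\in\mathcal P_{p,s}$ containing $z_0$ such that, for every $z$,*

$$0\le \mathbb P(z\in Q)-F(z)e^{\ell(z)}\le3\,(z-z_0)^TH(z-z_0).\tag{4}$$

*Moreover, for every matrix $\Lambda$ with $p$ rows, there is a random variable $w\in[0,1]$ with $\mathbb E(1-w)\le3\operatorname{Tr}(\Lambda^TH\Lambda)$ and*

$$\mathbb E\big[w\,\mathbb 1\{z\in Q\}\big]\le F(z)e^{\ell(z)}\qquad\text{for all } z=z_0+\Lambda\xi,\ |\xi|\le1.\tag{5}$$

The error in (4) involves the curvature at the single point $z_0$. It does not involve $s$ or the latent correlations. The polyhedron $Q$ is the preimage of $\mathcal O$ under a random affine map. It is thus a *section* of the latent orthant, and a section, unlike a projection, cannot gain facets.

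### 4.2 Uniform distributions

For a convex body $K\subset\mathbb R^p$, define the best polyhedral approximation error

$$a_s(K)=\inf_{Q\in\mathcal P_{p,s}}|Q\triangle K|/|K| .$$

**Theorem 3.** *For every convex body $K\subset\mathbb R^p$, $p\ge2$, and every $s$,*

$$\frac{a_s(K)}{Cp^4}\le\inf_{q\in\mathcal S_{p,s}}d_{TV}(U_K,q)\le a_s(K).$$

For uniform targets, $s$ arbitrarily correlated latent variables are therefore worth $s$ linear constraints. For the ball, we also obtain a bound in Hellinger distance.

**Theorem 4.** *There are absolute constants $c_0,c>0$ with the following property. Let $K\subset\mathbb R^p$, $p\ge2$, be a Euclidean ball. Let $\pi$ be a density supported on $K$ with $|\log(\pi/U_K)|\le c_0/p^2$ on $K$. Then every $q\in\mathcal S_{p,s}$ satisfies*

$$d_H^2(\pi,q)\ge c\min\{p^{-4},\,s^{-2/(p-1)}\}.$$

**Corollary 1.** *Let $P$ be a polytope with $s$ facets, in any dimension. Suppose a $p$-dimensional linear image of $U_P$, $p\ge2$, is within total variation distance $\varepsilon<cp^{-4}$ of the uniform distribution on a ball. Then $s\ge(c/\varepsilon)^{(p-1)/2}$.*

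By contrast, $O(p\log(1/\varepsilon))$ inequalities suffice for the image of $P$, as a set, to lie between concentric balls of radii $1$ and $1+\varepsilon$ (Ben-Tal and Nemirovski, 2001).

### 4.3 The optimal rate

**Theorem 5.** *For $p\ge2$ and $s\ge3$,*

$$c\,p^{-4}s^{-2/(p-1)}\le\sup_{\pi}\ \inf_{q\in\mathcal S_{p,s}}d_H^2(\pi,q)\le C_p\,s^{-2/(p-1)}\log^{C_p}s,$$

*where the supremum is over all log-concave densities on $\mathbb R^p$.*

## 5 Application to regression and compression

The bounds of Section 4 concern small errors. With many observations the errors accumulate, and even a crude approximation requires a large latent dimension. Both results below hold against every SkewGP, whatever its parameters.

### 5.1 Regression with bounded noise

Let $f$ have $k\ge2$ outputs, with the output index treated as part of the input. We observe $y_i=f(x_i)+v_i$ for $i=1,\dots,n$, where the $v_i$ are independent and uniform on the centred ball of radius $r$. The posterior of $z=(f(x_1),\dots,f(x_n))$ is the prior restricted to a product of $n$ balls.

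**Theorem 6.** *Suppose that, within this product, changing one block $f(x_i)$ changes the log prior density by at most $c_0/k^2$. Then the total variation distance between the posterior and any $\mathrm{SkewGP}_s$ is at least*

$$1-\exp\big(-c\,n\min\{k^{-4},s^{-2/(k-1)}\}\big).$$

*In particular, if $n\ge Ck^4$, an error of at most $1/2$ requires $s\ge(cn)^{(k-1)/2}$.*

The assumption holds for any nondegenerate GP prior and fixed data once $r$ is small enough. For independent $N(0,I_k)$ blocks, it holds when $2r(|y_i|+r)\le c_0/k^2$ for all $i$, a condition that does not involve $n$. Hence the exponent in Theorem 1(b) is optimal up to an additive $3/2$.

### 5.2 Compressing the latent dimension

In GP regression, any number of linear observations of $p$ function values can be replaced by $p$ pseudo-observations. Nothing comparable holds for probit observations.

**Corollary 2.** *For infinitely many $m$ there is $p\le e^{C\sqrt{\log m}}$ with the following property. For every GP prior that is nondegenerate at $p$ inputs $X$, there is a likelihood $\Phi_m(Z+Wf(X);I_m)$ whose posterior is at total variation distance at least $0.99$ from every $\mathrm{SkewGP}_s$ with*

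$$s\le m\,e^{-C\sqrt{\log m}} .$$

The exact update of Benavoli et al. (2020b) uses $s=m$. It is therefore nearly optimal in the worst case, even among approximations.

## 6 Conclusions

We have shown that, up to an arbitrarily small error, the closed-form framework of SkewGPs covers exactly the log-concave likelihoods. We have also determined the optimal Hellinger rate in terms of the latent dimension for every $p\ge2$, up to logarithmic factors. The obstruction is geometric: where a SUN density is flat, its latent variables act only as ordinary linear constraints.

Some questions remain open. Our lower bounds do not cover $p=1$, where Lemmas 1 and 2 give squared Hellinger error $s^{-4}$ up to logarithms. In total variation, we only locate the worst-case exponent between $2/p$ and $2/(p-1)$. Finally, Theorem 1 bounds the size of the representation, and we have not analysed the cost of finding it.

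## Appendix A: Proofs

### Proof of Lemma 1

Let $R\ge1$, $b_j=-R-\ell_j(z)/R$ and $t=\max_j\ell_j(z)$. For independent standard normal variables $G_0,\dots,G_m$,

$$\Phi_m(b;\mathbf 1\mathbf 1^T+\sigma^2I_m)=\mathbb P(G_0+\sigma G_j\le b_j\ \forall j)\longrightarrow\Phi(-R-t/R)\quad(\sigma\to0).$$

This convergence is bounded, so it holds in $L^1(\pi)$.

Next, $\Phi(-R-t/R)/\Phi(-R)\to e^{-t}$ as $R\to\infty$. Since $\Phi$ is log-concave, this ratio is at most $e^{-\kappa t}$ with $\kappa=\phi(R)/(R\Phi(-R))\in[1,2]$. It is thus dominated by $e^{-t}+e^{-2t}$, which is integrable against $\pi$. ∎

### Proof of Lemma 2

In this proof constants may depend on $k$. By affine invariance, assume that $\pi$ is isotropic. We may take $\varepsilon\le1/32$ to be a power of two. Let $C_0\ge0$ bound $V$ on $\{|z|\le1/9\}$, and put $M=2C_0+2+2\log(1/\varepsilon)$.

It suffices to achieve error $C\varepsilon M^k$ with $CM^{k+1}\varepsilon^{-a}$ functions, and then to rescale $\varepsilon$.

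By (F1), $V\ge-C$, and $E=\{V\le M\}$ lies in a ball of radius $CM$. Fix a subgradient $\nabla V(z)$ at each point, and write

$$G(z)=\|\nabla V(z)\|_\infty,\qquad \ell_y(z)=V(y)+\nabla V(y)^T(z-y),\qquad D(z,y)=V(z)-\ell_y(z)\ge0 .$$

*Choice of the planes.* Call $z\in E$ *steep* if $G(z)>1/\varepsilon$, and give it level $\delta=\varepsilon$. Otherwise, its level is the largest $\delta\in\{1,\frac12,\dots,\varepsilon\}$ with $G(z)\le1/\delta$. Put $\eta_\delta=(\varepsilon/\delta)^{1/r}\le1$.

The points of level $1$ form one class. On it, let $\Psi(z)=z+\nabla V(z)$. Then

$$D(z,y)+D(y,z)=(z-y)^T(\nabla V(z)-\nabla V(y))\le|\Psi(z)-\Psi(y)|^2 .$$

Divide the other points into classes according to level, steepness, and a pair $(i,\sigma)$ with $\sigma=\pm1$ and $\sigma\partial_iV=G$. On such a class $1/G\le2\delta$, and we define

$$\Psi_j(z)=z_j+\frac{\partial_jV(z)}{G(z)}\quad(j\ne i),\qquad\Psi_i(z)=\sqrt\delta\,V(z)-\frac1{\sqrt\delta\,G(z)} .$$

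For $z,y$ in the same class, the $i$-th coordinate cancels in the identity

$$\frac{D(z,y)}{G(y)}+\frac{D(y,z)}{G(z)}=(V(z)-V(y))\Big(\frac1{G(y)}-\frac1{G(z)}\Big)+\sum_{j\ne i}(z_j-y_j)\Big(\frac{\partial_jV(z)}{G(z)}-\frac{\partial_jV(y)}{G(y)}\Big).$$

Applying $\alpha\beta\le(\alpha+\beta)^2$ to each product bounds the right side by $|\Psi(z)-\Psi(y)|^2$.

For every class, the image of $\Psi$ lies in a box with $k-1$ sides of length $CM$ and one side of length $CM\sqrt\delta$. Partition this box into cubes of diameter $\sqrt{\delta\eta_\delta}$. The number of cubes is at most

$$CM^k\delta^{-(k-1)/2}(\delta/\varepsilon)^{k/(2r)}\le CM^k\varepsilon^{-a}.$$

For each cube that meets the image, pick one point $y$ of the class that is mapped into it, and retain $\ell_y$. Also retain the constant $\min V$. There are at most $CM$ classes, so the total number of functions is as required.

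Let $\hat V\le V$ be their maximum and $g=e^{-\hat V}$. Then $\pi\le g\le C$. For $z\in E$ of level $\delta$,

$$\hat V(z)\ge V(z)-\eta_\delta\ \text{ if $z$ is not steep},\qquad\hat V(z+\sigma\varepsilon e_i)\ge V(z)\ \text{ if $z$ is steep}.\tag{6}$$

For the second inequality, note that the point $y$ chosen for $z$ has $D(z,y)\le\varepsilon G(y)$, while $\ell_y(z+\sigma\varepsilon e_i)=\ell_y(z)+\varepsilon G(y)$.

*Error inside $E$.* At a non-steep point the integrand is at most $2\pi\eta_\delta^r\le2\varepsilon\pi(1+2G)$. At a steep point it is at most $g-\pi\le g(z)-g(z+\sigma\varepsilon e_i)$. Both $\pi$ and $g$ are bounded and unimodal on every line, so their total variation on each line is at most $C$. Also $\pi G\le\sum_i|\partial_i\pi|$ almost everywhere. Integrating along coordinate lines bounds the error on $E$ by $C\varepsilon M^{k-1}$.

*Error outside $E$.* Let $\lambda=(1-9\varepsilon)^{-1}$ and $z\in\partial E$. By (6), $\hat V(z+d)\ge M-1$ for some $|d|\le\varepsilon$. The point $z+d$ is a convex combination of $\lambda z$ and $d/(9\varepsilon)$, and $\hat V(d/(9\varepsilon))\le C_0<M-1$. Hence $\hat V(\lambda z)\ge M-1$.

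By convexity, $\hat V(t\lambda z)\ge t(M-1)-(t-1)C_0\ge tM/2$ for $t\ge1$. Therefore

$$\int_{E^c}g\le C|\lambda E\setminus E|+k|\lambda E|\int_1^\infty t^{k-1}e^{-tM/2}dt\le C\varepsilon M^k .\qquad∎$$

### Proof of Theorem 1

All likelihoods involved depend only on $z=f(X)$, so it suffices to compare the laws of $z$.

*(b)* By restricting $L_i$ to the range of $A_i$, we may assume that $A_i$ is surjective. After a change on a null set, $-\log L_i$ is lower semicontinuous. Its Moreau envelopes are finite and convex, increase to it, and have a common affine minorant. By dominated convergence, using an envelope changes the posterior by an arbitrarily small amount. We may thus assume that every $L_i$ is positive.

Replace the factors one at a time. At step $i$, the current density of $y=A_iz$ has the form $\pi=e^{-V_0}L_i$, where $V_0$ is finite and convex by Prékopa's theorem. Apply Lemma 2 to $\pi$, with $r=1$ and error $\varepsilon/(2n)$.

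By the subdifferential sum rule, each resulting function splits as $\ell_j=\ell_j'+\ell_j''$, where $\ell_j'$ supports $V_0$ and $\ell_j''$ supports $-\log L_i$. The new factor $\tilde L_i=e^{-\max_j\ell_j''}$ then satisfies

$$\pi\le e^{-V_0}\tilde L_i\le g .$$

The replacement increases the current density of $z$ pointwise and adds mass at most $\varepsilon/(2n)$. After normalisation, it changes the law by at most $\varepsilon/(2n)$ in total variation.

After $n$ steps the error is at most $\varepsilon/2$. Now apply Lemma 1 to each $\tilde L_i$ in turn, with arbitrarily small error. The product of the resulting factors is proportional to an affine probit likelihood with block-diagonal $\Sigma$ and the stated dimension.

*(a)* Sufficiency is part (b) with $n=1$ and $k=p$. Conversely, likelihoods of the form (3) are log-concave. Convergence of the posteriors means that suitable multiples of these likelihoods converge to $L$ in $L^1$ of the prior. Along a subsequence they converge almost everywhere, and their pointwise lower limit is log-concave. ∎

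### Proof of Theorem 2

We linearise the triangular transport of Knothe (1957). Step 2 is related to the variational formula of Ball, Barthe and Naor (2003). Step 4 uses a covering argument in the spirit of Cabré (2008).

**Step 1: the transport.** Let $\mu_z(u)=e^{V(z)-\psi(z,u)}$, a density on $\mathcal O$. All expectations are taken under $\mu_{z_0}$. Define

$$V_i(z,u_1,\dots,u_i)=-\log\int_{[0,\infty)^{s-i}} e^{-\psi(z,u)}\,du_{i+1}\cdots du_s .$$

Each $V_i$ is smooth. By Prékopa's theorem, it is convex and satisfies $\partial_{u_i}^2V_i\ge\alpha$ for some $\alpha>0$. Its Hessian is a block of $\nabla^2\psi$ minus a covariance matrix, so it is also bounded above.

Under $\mu_z$, the conditional density of $u_i$ given $u_{<i}$ is $\rho_i(\cdot\mid z,u_{<i})=e^{V_{i-1}-V_i}$. Define $T_z:\mathcal O\to\mathcal O$ recursively by

$$\int_0^{T_{z,i}(u)}\rho_i(t\mid z,T_{z,<i}(u))\,dt=\int_0^{u_i}\rho_i(t\mid z_0,u_{<i})\,dt.\tag{7}$$

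By the implicit function theorem, $T_z(u)$ is smooth in $(z,u)$. The map $T_z$ is triangular, $\partial_iT_{z,i}>0$, and $T_{z_0}$ is the identity. Differentiating (7) in $u_i$ and multiplying over $i$ gives

$$\psi(z,T_z(u))-\sum_i\log\partial_iT_{z,i}(u)-V(z)=\psi(z_0,u)-V(z_0).\tag{8}$$

For $h\in\mathbb R^p$, put

$$v^h(u)=\frac d{dt}T_{z_0+th}(u)\Big|_{t=0},\qquad g_i^h=\partial_iv_i^h,\qquad b^h=(h,v^h)^T\,\nabla^2\psi\,(h,v^h)\ge0 .$$

Since $v^h(u)$ is linear in $h$, the set

$$Q(u)=\{z_0+h:\ u_i+v_i^h(u)\ge0,\ i=1,\dots,s\}$$

belongs to $\mathcal P_{p,s}$ and contains $z_0$. We take $Q=Q(u)$ with $u\sim\mu_{z_0}$.

**Step 2: an energy bound.** We claim that

$$\mathbb E\Big[b^h+\sum_i(g_i^h)^2\Big]\le h^THh.\tag{9}$$

Let $z^\pm=z_0\pm th$, $T^\pm=T_{z^\pm}$ and $\bar T=(T^++T^-)/2$. The map $\bar T$ is triangular with positive diagonal derivatives, so it is injective. It sends $\mathcal O$ into $\mathcal O$. By convexity,

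$$J_t=\frac{\psi(z^+,T^+)+\psi(z^-,T^-)}2-\psi(z_0,\bar T)+\sum_i\log\frac{\partial_i\bar T_i}{\sqrt{\partial_iT_i^+\,\partial_iT_i^-}}\ \ge0 .$$

A change of variables and (8) give

$$e^{-V(z_0)}\ge\int_{\mathcal O}e^{-\psi(z_0,\bar T)}\det\nabla\bar T\,du=e^{-(V(z^+)+V(z^-))/2}\,\mathbb Ee^{J_t}.$$

By Jensen's inequality, $\mathbb EJ_t\le\frac12t^2h^THh+o(t^2)$. For each fixed $u$, Taylor expansion gives $J_t/t^2\to\frac12\big(b^h+\sum_i(g_i^h)^2\big)$. Fatou's lemma proves (9).

**Step 3: linear extrapolation.** Fix $h$, drop it from the notation, and let $z=z_0+h$ and $S(u)=u+v(u)$. Differentiating (8) at $z_0$ in the direction $h$ gives

$$\nabla\psi(z_0,u)^T(h,v)=\nabla V(z_0)^Th+\sum_ig_i .$$

Since $\psi$ is quadratic, we obtain the exact identity

$$\psi(z,S(u))=\psi(z_0,u)+\nabla V(z_0)^Th+\sum_ig_i+b/2 .$$

As $S$ is triangular, it follows that

$$e^{\ell(z)-\psi(z,S(u))}\,|\det\nabla S(u)|=\mu_{z_0}(u)\,\omega(u),\qquad\omega=e^{-b/2}\prod_i|1+g_i|e^{-g_i}.\tag{10}$$

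Note that $S(u)\in\mathcal O$ if and only if $z\in Q(u)$.

**Step 4: $S$ covers the open orthant.** Fix $u_{<i}$, and regard $v_i$ and $\rho=\rho_i(\cdot\mid z_0,u_{<i})$ as functions of $t=u_i$. Let $\zeta(t)$ be the derivative of $\log\rho_i(t\mid\cdot)$ with respect to the conditioning variables, in the direction $(h,v_{<i})$. Then $\int_0^\infty\zeta\rho=0$. Because $V_i$ has bounded Hessian, $|\zeta(t)|=O(1+t)$.

Differentiating (7) gives

$$v_i(t)=\frac1{\rho(t)}\int_t^\infty\zeta\rho,\qquad v_i(0)=0 .$$

Let $\lambda(t)=-\rho'(t)/\rho(t)\ge\alpha t-O(1)$. Log-concavity gives $\rho(t+y)\le\rho(t)e^{-\lambda(t)y}$. Hence, as $t\to\infty$,

$$|v_i(t)|=O\big((1+t)/\lambda(t)+\lambda(t)^{-2}\big)=O(1).$$

So $t+v_i(t)$ starts at $0$ and tends to infinity.

Given $y\in(0,\infty)^s$, choose $u_1,\dots,u_s$ successively, taking $u_i$ to be the first $t$ with $t+v_i(t)=y_i$. At a first hitting time, $1+g_i\ge0$. The image under $S$ of the closed set

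$$A=\{u\in\mathcal O:\ S(u)\in\mathcal O,\ g_i(u)\ge-1\ \forall i\}$$

therefore contains $(0,\infty)^s$. On $A$ we have $\omega\le1$, since $0\le(1+g_i)e^{-g_i}\le1$. The area formula and (10) now give

$$F(z)e^{\ell(z)}\le\mathbb E[\mathbb 1_A\,\omega]\le\mathbb P(z\in Q).$$

This is the first inequality in (4).

**Step 5: $S$ is injective off a small set.** Let $h_1,h_2,\dots$ be the columns of $\Lambda$, and put

$$G_i=\sum_j(g_i^{h_j})^2,\qquad\mathcal E=\sum_jb^{h_j}+\sum_iG_i .$$

By (9), $\mathbb E\mathcal E\le\operatorname{Tr}(\Lambda^TH\Lambda)$. For $h=\Lambda\xi$ with $|\xi|\le1$, the Cauchy–Schwarz inequality gives $g_i^2\le G_i$ and $b+\sum_ig_i^2\le\mathcal E$.

With $u_{<i}$ fixed and $\rho$ as in Step 4, say that $u\in N_i$ if there is $t\ge0$, $t\ne u_i$, such that

- $\rho(t)\ge\rho(u_i)$, and
- the average of $G_i(u_{<i},\cdot)$ between $u_i$ and $t$ is at least $1$.

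The set $N_i$ is $\sigma$-compact, hence measurable.

For $\tau>0$, the set $I_\tau=\{t\ge0:\rho(t)>\tau\}$ is an interval. Every point of $I_\tau$ in the section of $N_i$ is an endpoint of a subinterval of $I_\tau$ on which $G_i$ averages at least $1$. The left and right one-sided Hardy–Littlewood inequalities each have constant $1$, so these points have total length at most $2\int_{I_\tau}G_i$. Integrating over $\tau$ and then over $u_{<i}$ yields

$$\mathbb P(N_i)\le2\,\mathbb EG_i .$$

Let $N=\bigcup_iN_i$, which does not depend on $\xi$. Suppose $S(u)=S(u')$ with $u\ne u'$, and let $i$ be the first coordinate where they differ. Then $g_i$ averages $-1$ between $u_i$ and $u_i'$, so $G_i$ averages at least $1$ there. Whichever point has the smaller value of $\rho$ lies in $N_i$. Hence $S$ is injective on $\mathcal O\setminus N$.

**Step 6: conclusion.** For every real $g$ we have $|1+g|e^{-g}\ge(1-g^2)_+$. Thus $\omega\ge(1-\mathcal E)_+$. Set $w=\mathbb 1_{N^c}(1-\mathcal E)_+$. Then

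$$\mathbb E(1-w)\le\mathbb P(N)+\mathbb E\mathcal E\le3\operatorname{Tr}(\Lambda^TH\Lambda).$$

By injectivity, the area formula and (10),

$$F(z)e^{\ell(z)}\ge\mathbb E[\mathbb 1_{N^c}\,\mathbb 1\{z\in Q\}\,\omega]\ge\mathbb E[w\,\mathbb 1\{z\in Q\}].$$

This is (5). Taking $\Lambda$ to be the single column $z-z_0$ gives the second inequality in (4). ∎

### Choice of the base point

**Lemma 3.** *Let $K\subset\mathbb R^p$, $p\ge2$, be an isotropic convex body. Let $V$ be smooth and convex, with $|V|\le\eta$ on a set $A\subset K$ of volume at least $0.9|K|$. Then there is $z_0$ with*

$$|z_0|\le\tfrac18,\qquad|V(z_0)|\le2p\eta,\qquad|\nabla V(z_0)|\le16p\eta,\qquad\operatorname{Tr}\nabla^2V(z_0)\le128p^2\eta .$$

*Proof.* By (F2), each halfspace $\{\theta^Tz\ge1/4\}$ with $|\theta|=1$ contains a fraction at least $1/e-1/4>0.1$ of $K$, so it meets $A$. The closed convex hull of $A$ therefore contains the centred ball of radius $1/4$, and $V\le\eta$ on this ball.

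For $z\in K$, the set $z/p+(1-1/p)A$ lies in $K$ and has volume at least $0.9|K|/4$. It thus meets $A$. Convexity gives $-\eta\le V(z)/p+(1-1/p)\eta$, that is, $V(z)\ge-(2p-1)\eta$.

The oscillation of $V$ on the ball of radius $1/4$ is therefore at most $2p\eta$. By convexity, $|\nabla V|\le16p\eta$ on the ball of radius $1/8$. By the divergence theorem, the average of $\operatorname{Tr}\nabla^2V$ over the smaller ball is at most $8p\cdot16p\eta$. Choose $z_0$ in that ball where the trace is at most its average. ∎

### Proof of Theorem 3

*Upper bound.* We may assume $a_s(K)<1$. Let $Q=\{z:a_j^Tz\le b_j\ \forall j\}$, with all $a_j\neq0$, have positive and finite volume. Then $d_{TV}(U_K,U_Q)\le|Q\triangle K|/|K|$. The densities proportional to

$$e^{-|z|^2/T}\prod_j\Phi(\lambda(b_j-a_j^Tz))\tag{11}$$

belong to $\mathcal S_{p,s}$. They converge to $U_Q$ in $L^1$ as first $\lambda\to\infty$ and then $T\to\infty$.

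*Lower bound.* Assume that $K$ is isotropic, and let $\varepsilon=d_{TV}(U_K,q)$. Since $a_s(K)\le1$, we may suppose that $p^4\varepsilon$ is smaller than any given absolute constant.

Put $F=|K|q$, so that $\int|F-\mathbb 1_K|=2\varepsilon|K|$. By Markov's inequality, Lemma 3 applies to $V=-\log F$ with $\eta=40\varepsilon$.

Apply Theorem 2 at the resulting point $z_0$, with $\Lambda=RI_p$ and $R=17(p+1)$. By (F3), the ball $B$ of radius $R$ about $z_0$ contains $K$. On $B$ we have $|\ell|\le Cp^2\varepsilon\le1$. Also $\mathbb E(1-w)\le Cp^4\varepsilon\le1/2$. Using (4), (5) and the inequality $1-Fe^\ell\le(1-F)_++|\ell|$, we get

$$\mathbb E|K\setminus Q|\le Cp^2\varepsilon|K|,\qquad\mathbb E\big[w\,|(Q\cap B)\setminus K|\big]\le2e\,\varepsilon|K| .$$

Hence some realisation of $Q'=Q\cap B$ satisfies $|Q'\triangle K|\le Cp^2\varepsilon|K|\le|K|/10$.

It remains to show that $Q'=Q$. For a unit vector $\theta$, the slab $\{|\theta^Tz|\le2\}$ contains at least $3/4$ of $K$, and hence at least half of $Q'$. By (F2), $\theta^Tz$ has standard deviation at most $8$ under $U_{Q'}$. By (F3), $Q'$ then has diameter at most $16(p+1)<R$. Since $z_0\in Q'$, the set $Q'$ does not meet $\partial B$, and convexity gives $Q=Q'$. Thus $a_s(K)\le Cp^2\varepsilon$. ∎

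### Proof of Theorem 4

Take $K$ isotropic, so that its radius is $\varrho=\sqrt{p+2}$. Put $F=|K|q$, $F_*=|K|\pi$ and

$$\varepsilon=2d_H^2(\pi,q)=\frac1{|K|}\int(\sqrt F-\sqrt{F_*})^2>0 .$$

We will choose a large absolute constant $M$, and then $c_0$ small. We may assume $\varepsilon\le c_0^2p^{-4}$ and $M\varepsilon\le1$. Let $\nu$ be the uniform probability measure on the unit sphere.

**Step 1: a polyhedron that follows the sphere.** By Markov's inequality, $|\sqrt F-\sqrt{F_*}|\le\sqrt{10\varepsilon}$ on at least nine tenths of $K$. Lemma 3 therefore applies with $\eta=Cc_0/p^2$. At the resulting point $z_0$ we have $\operatorname{Tr}H\le Cc_0$, and $|\ell(z)|\le Cc_0$ for $|z|\le2\varrho$.

Let $\tau=M\varepsilon/p$. The shells $(1-\tau)\varrho<|z|<\varrho$ and $\varrho<|z|<(1+\tau)\varrho$ each have volume at least $p\tau|K|/2$. They therefore contain spheres, of radii $\varrho_-$ and $\varrho_+$, on which $(\sqrt F-\sqrt{F_*})^2$ averages at most $2/M$.

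On the inner sphere, $(1-F)_+\le2|\sqrt F-\sqrt{F_*}|+c_0$. On the outer sphere, $F_*=0$, and the average of $(z-z_0)^TH(z-z_0)$ is $\varrho_+^2\operatorname{Tr}H/p+z_0^THz_0\le Cc_0$. By (4),

$$\int\big[\mathbb P(\varrho_-\theta\notin Q)+\mathbb P(\varrho_+\theta\in Q)\big]\,d\nu(\theta)\le CM^{-1/2}+Cc_0\le0.01 .$$

We can thus fix $Q\in\mathcal P_{p,s}$ such that

$$A=\{\theta:\ \varrho_-\theta\in Q,\ \varrho_+\theta\notin Q\}\quad\text{has}\quad\nu(A)\ge0.99 .$$

**Step 2: counting its facets.** For $\theta\in A$, let $a=a(\theta)$ be the outer unit normal of the first inequality of $Q$ violated by $\varrho_+\theta$. Every $\theta'\in A$ satisfies $\varrho_-a^T\theta'<\varrho_+a^T\theta$. Since $\varrho_-/\varrho_+\ge1-2\tau$, this implies

$$a^T\theta'-a^T\theta<2\tau.\tag{12}$$

Let $a_\perp$ be the component of $a$ orthogonal to $\theta$. Draw a unit vector $\chi\perp\theta$ uniformly, and put $\theta'=\theta\cos\sqrt\tau+\chi\sin\sqrt\tau$. If $\theta\sim\nu$, then $\theta'\sim\nu$.

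The variable $a_\perp^T\chi$ is symmetric, has variance $|a_\perp|^2/(p-1)$, and has kurtosis at most $3$. By the Paley–Zygmund inequality, it is at least $|a_\perp|/(2\sqrt p)$ with probability at least $3/32$. If $|a_\perp|\ge10\sqrt{p\tau}$, then on this event

$$a^T\theta'-a^T\theta\ge\frac{\sqrt\tau}2\cdot5\sqrt\tau-\frac\tau2=2\tau ,$$

so $\theta'\notin A$ by (12). The set of $\theta\in A$ with $|a_\perp|\ge10\sqrt{p\tau}$ therefore has measure at most $\frac{32}3\cdot0.01$.

Now $|a_\perp|$ is the distance from $\theta$ to the line $\mathbb Ra$. So at least half of the sphere lies within distance $t=10\sqrt{M\varepsilon}$ of one of $s$ lines.

For a fixed line, the squared distance has law $\mathrm{Beta}(\frac{p-1}2,\frac12)$. This law stochastically dominates $\mathrm{Beta}(\frac{p-1}2,1)$, so the distance is at most $t$ with probability at most $t^{p-1}$. Hence $s\,t^{p-1}\ge1/2$, that is,

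$$100M\varepsilon\ge(2s)^{-2/(p-1)} .\qquad∎$$

### Proof of Corollary 1

By (11), $U_P$ is a total variation limit of SUN densities with latent dimension $s$. By Section 2.2, so is its linear image. Theorem 4 and $d_H^2\le d_{TV}$ give $\varepsilon\ge c\min\{p^{-4},s^{-2/(p-1)}\}$. The claim follows because $\varepsilon<cp^{-4}$. ∎

### Proof of Theorem 5

The lower bound is Theorem 4 with $\pi=U_K$.

For the upper bound, convolve $\pi$ with a normal density of small variance. This preserves log-concavity, makes $\pi$ positive, and changes it arbitrarily little in $L^1$. Apply Lemma 2 with $k=p$ and $r=2$, for which $a=(p-1)/2$. For large $s$, this gives $g$ with at most $s$ pieces and

$$\|\sqrt g-\sqrt\pi\|_2^2\le C_p\,s^{-2/(p-1)}\log^{C_p}s .$$

Smaller values of $s$ are covered by increasing $C_p$. Normalising $g$ at most doubles $\|\sqrt g-\sqrt\pi\|_2$. Finally, $e^{-|z|^2/T}g\to g$ in $L^1$ as $T\to\infty$. By Lemma 1, each $e^{-|z|^2/T}g$ is an $L^1$ limit of multiples of elements of $\mathcal S_{p,s}$. ∎

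### Proof of Theorem 6

We first record how errors accumulate.

**Lemma 4.** *Let $\pi$ be a density on $(\mathbb R^k)^n$. Suppose each conditional density $\pi(z_i\mid z_{<i})$ is at squared Hellinger distance at least $\beta$ from $\mathcal S_{k,s}$. Then $d_{TV}(\pi,q)\ge1-e^{-n\beta}$ for every $q\in\mathcal S_{nk,s}$.*

*Proof.* By Section 2.2, every conditional $q(z_i\mid z_{<i})$ lies in $\mathcal S_{k,s}$. Integrating over $z_n,\dots,z_1$ in turn gives

$$\int\sqrt{\pi q}=\int\prod_i\sqrt{\pi(z_i\mid z_{<i})\,q(z_i\mid z_{<i})}\,dz\le(1-\beta)^n .$$

Now use $d_{TV}\ge1-\int\sqrt{\pi q}$. ∎

In Theorem 6, the conditional $\pi(z_i\mid z_{<i})$ is supported on the $i$-th ball. There it is proportional to the integral of the prior density over the later balls. By assumption, its logarithm oscillates by at most $c_0/k^2$. It thus satisfies the hypothesis of Theorem 4, and Lemma 4 gives the stated bound.

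An error of at most $1/2$ forces $cn\min\{k^{-4},s^{-2/(k-1)}\}\le\log2$. For $n\ge Ck^4$, this gives $s\ge(cn)^{(k-1)/2}$. ∎

### Proof of Corollary 2

Let $B$ be the unit ball of $\mathbb R^k$. Kur (2020) proved that there is an absolute constant $C_1\ge1$ such that, for $k\ge2$ and $N\ge10^k$, some polytope $P$ with at most $N$ facets satisfies

$$|P\triangle B|\le C_1\beta|B|,\qquad\beta=N^{-2/(k-1)} .$$

In particular, $d_H^2(U_P,U_B)\le C_1\beta$.

Take $N$ large and $k=\lceil\sqrt{\log N}\rceil$. Let $C_2=4C_1/c$, with $c$ from Theorem 4. For large $N$ we have $C_2\beta\le k^{-4}$. If $s\le C_2^{-(k-1)/2}N$, Theorem 4 then gives $d_H^2(U_B,q)\ge4C_1\beta$ for all $q\in\mathcal S_{k,s}$. By the triangle inequality for $d_H$, we get $d_H^2(U_P,q)\ge\beta$.

Let $n=\lceil10/\beta\rceil$, $p=nk$ and $m=nN$. By Lemma 4, the uniform density on the product $P^n$ is at total variation distance at least $1-e^{-10}$ from $\mathcal S_{p,s}$. The same holds for $rP^n$, for any $r>0$.

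Describe $rP^n$ by $m$ inequalities $a_j^Tz\le b_j$, repeating some if necessary, and use the likelihood $\prod_j\Phi(\lambda(b_j-a_j^Tz))$. The prior density is continuous and positive. So, for $r$ small and then $\lambda$ large, the posterior is within $10^{-3}$ of $U_{rP^n}$ in total variation. Its distance from $\mathcal S_{p,s}$ therefore exceeds $0.99$.

Finally, $n$, $k$ and $C_2^{(k-1)/2}$ are all at most $e^{C\sqrt{\log m}}$, which gives the stated bounds on $p$ and $s$. ∎

## References

Anceschi, N., Fasano, A., Durante, D., and Zanella, G. (2023). Bayesian conjugacy in probit, tobit, multinomial probit and extensions: a review and new results. *J. Amer. Statist. Assoc.*, 118.

Arellano-Valle, R. B. and Azzalini, A. (2006). On the unification of families of skew-normal distributions. *Scand. J. Statist.*, 33.

Arellano-Valle, R. B. and Azzalini, A. (2022). Some properties of the unified skew-normal distribution. *Statist. Papers*, 63.

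Ball, K., Barthe, F., and Naor, A. (2003). Entropy jumps in the presence of a spectral gap. *Duke Math. J.*, 119.

Benavoli, A., Azzimonti, D., and Piga, D. (2020a). Skew Gaussian processes for classification. *Mach. Learn.*, 109.

Benavoli, A., Azzimonti, D., and Piga, D. (2020b). A unified framework for closed-form nonparametric regression, classification, preference and mixed problems with Skew Gaussian Processes. arXiv:2012.06846.

Ben-Tal, A. and Nemirovski, A. (2001). On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 26.

Cabré, X. (2008). Elliptic PDE's in probability and geometry: symmetry and regularity of solutions. *Discrete Contin. Dyn. Syst.*, 20.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 10.

Durante, D. (2019). Conjugate Bayes for probit regression via unified skew-normal distributions. *Biometrika*, 106.

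Eldan, R. and Klartag, B. (2014). Dimensionality and the stability of the Brunn–Minkowski inequality. *Ann. Sc. Norm. Super. Pisa*, 13.

Figalli, A., Maggi, F., and Pratelli, A. (2009). A refined Brunn–Minkowski inequality for convex sets. *Ann. Inst. H. Poincaré C*, 26.

Gilks, W. R. and Wild, P. (1992). Adaptive rejection sampling for Gibbs sampling. *Appl. Statist.*, 41.

Kannan, R., Lovász, L., and Simonovits, M. (1995). Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.*, 13.

Kim, A. K. H. and Samworth, R. J. (2016). Global rates of convergence in log-concave density estimation. *Ann. Statist.*, 44.

Knothe, H. (1957). Contributions to the theory of convex bodies. *Michigan Math. J.*, 4.

Kur, G. (2020). Approximation of the Euclidean ball by polytopes with a restricted number of facets. *Studia Math.*, 251. arXiv:1705.00210.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 30.

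Ludwig, M., Schütt, C., and Werner, E. (2006). Approximation of the Euclidean ball by polytopes. *Studia Math.*, 173.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34.
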